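# How small can Wald's covariance statistic be? Sharp lower bounds over all populations in large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Zhang (2016) centre Wald's statistic for $H_0:\Sigma=\Sigma_0$ at a value $pF^{q_n}(f)+\mu(f)$ derived for independent coordinates. We ask what this value means for i.i.d. real observations with arbitrarily dependent coordinates, when $p/n\to q\in(0,1)$. It turns out to be a minimum. Over all populations with covariance $\Sigma_0$, the infimum of the mean of the statistic is $pF^{q_n}(f)+\mu(f)+o(1)$, with $\mu(f)$ taken at excess kurtosis $-2$. The leading term is also a lower bound in probability, and it is reached only if the Marčenko–Pastur law holds. For the sphericity statistic this leading-order bound needs neither moments nor the null hypothesis. For well-conditioned alternatives we find the exact leading-order minimum of the quadratic part of the statistic, which normal data need not attain. As a consequence, the test detects the fixed well-conditioned tridiagonal alternatives of Jiang and Zhang under every population.

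## 1. Introduction

Consider testing
$$H_0:\Sigma=\Sigma_0\quad\text{against}\quad H_1:\Sigma\neq\Sigma_0\tag{1.1}$$
from $n$ i.i.d. observations in $\mathbb R^p$, where $\Sigma_0$ is positive definite. Let $\widehat\Sigma$ be the sample covariance matrix, centred at the sample mean and with divisor $n-1$. Up to the factor $n/2$, Wald's statistic is
$$T_n=\operatorname{tr}\big[(I-\Sigma_0\widehat\Sigma^{-1})^2\big].\tag{1.2}$$
When $p$ is comparable with $n$, classical statistics have to be recentred. Ledoit and Wolf (2002) did this for Nagao's statistic, Bai et al. (2009) for the likelihood ratio, and Jiang and Zhang (2016) for $T_n$. The last paper presents its test as free of restrictions on the population, but the limit theorem behind it assumes independent standardized coordinates. Bai and Zhou (2008) and Yin and Zhou (2026) allow certain kinds of dependence. El Karoui and Kösters (2011) show that random matrix limits are in general sensitive to the geometry of the population.

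Under $H_0$, a bad population can make $T_n$ arbitrarily large. We ask the opposite question: **can any population push $T_n$ below the centring of Jiang and Zhang?**

The closest result we know is due to Mourtada (2022). He proved that $E\operatorname{tr}(\sum_i x_ix_i')^{-1}\ge p/(n-p+1)$ for every isotropic population, by applying Jensen's inequality to leverage scores; we recall a ridge version in his thesis (2019). Yaskov (2016) used the equality case of the same argument to characterize the Marčenko–Pastur law; see also Xie (2026). These results concern the first inverse power, which enters $T_n$ with a negative sign. Together with Cauchy–Schwarz they give only $q^2/(1-q)^2$ as a lower bound for $ET_n/p$. The centring is $q^2/(1-q)^2+q/(1-q)^3$, at least five times as large.

Convexity does not settle the question either. The function $(1-1/\lambda)^2$ is not convex, and the Marčenko–Pastur law is not least in convex order. Indeed, sampling from the vectors $\pm\sqrt p\,e_i$ gives a scaled Poisson spectrum with the same mean and variance.

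Our main tool is an inequality for the second inverse power, obtained by adding two observations to the sample. It gives the leading term of the centring as a lower bound (Theorem 3.1). Its remainder terms give the constant term (Theorem 3.2), and a weighted version handles alternatives (Theorem 3.3).

Section 2 proves the basic inequality and quotes the central limit theorem. Section 3 contains the main results. Numerical values are given in Section 4, comments in Section 5, and the longer calculations in the Appendix.

## 2. Preliminary

The population may change with $n$ in any way. We use the following notation.

- $q_n=p/(n-1)\to q\in(0,1)$ throughout, $b=1-q$ and $\tau=1-1/n$. ESD stands for empirical spectral distribution.
- $f(\lambda)=(1-1/\lambda)^2$, with $f(0)=\infty$. The sphericity statistic $T_n^s$ is (1.2) with $\Sigma_0$ replaced by $\hat\gamma I$, where $\hat\gamma=\operatorname{tr}\widehat\Sigma/p$. Both statistics are $+\infty$ if $\widehat\Sigma$ is singular.
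- $F^q$ is the Marčenko–Pastur law. Its first two inverse moments are $b^{-1}$ and $b^{-3}$, so $F^q(f):=\int f\,dF^q=1-2b^{-1}+b^{-3}$. The transform $g_q(t)=\int(\lambda+t)^{-1}dF^q$ is the positive root of $g\,(t+b+qtg)=1$.
- In proofs, unless stated otherwise, we transform the data so that $\Sigma_0=I$ and the mean, if it exists, is zero. We put $v_i=x_i/\sqrt n$ and take two further observations $u=v_{n+1}$, $w=v_{n+2}$. The symbol $E_u$ means integration over $u$ alone.
- $S_m=\sum_{i\le m}v_iv_i'$, $R_m=(S_m+tI)^{-1}$, $A_m=E\operatorname{tr}R_m$ and $B_m=E\operatorname{tr}R_m^2$. The expected ESD of $S_n$ is $\bar\nu_n$.
- $R=R_n$, $a_v=(1+v'Rv)^{-1}$, $\rho=\sqrt{a_ua_w}\,u'Rw\in(-1,1)$ and $h=u'R_{n+2}u$.

The Sherman–Morrison–Woodbury formula gives
$$R_{n+1}u=a_uRu,\qquad u'R_{n+2}w=\frac{\sqrt{a_ua_w}\,\rho}{1-\rho^2},\qquad 1-h=\frac{a_u}{1-\rho^2}.\tag{2.1}$$

**Proposition 2.1.** *Let the population be arbitrary. Suppose that $t>0$, or that $t=0$ and $B_n<\infty$. With $J_n=n^2E[a_ua_w\rho^4]$,*
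$$(A_{n+1}-tB_{n+1})^2\le B_n\Big\{\frac{n+1}{n+2}E\operatorname{tr}(I-tR_{n+2})^2-(n+1)Eh^2-2J_n\Big\}.\tag{2.2}$$

*Proof.* Let $N=E_u[a_u^2R^{1/2}uu'R^{1/2}]$; the integrand is bounded. By (2.1) and exchangeability,
$$E\operatorname{tr}(RN)=E\,u'R_{n+1}^2u=\frac{A_{n+1}-tB_{n+1}}{n+1}.$$
Since $(1-\rho^2)^{-2}\ge1+2\rho^2$,
$$E\operatorname{tr}N^2=E[a_ua_w\rho^2]\le E(u'R_{n+2}w)^2-2J_n/n^2.$$
Summing $(v_i'R_{n+2}v_j)^2$ over all $i,j\le n+2$ gives
$$(n+2)(n+1)E(u'R_{n+2}w)^2+(n+2)Eh^2=E\operatorname{tr}(I-tR_{n+2})^2.$$
Now use $(E\operatorname{tr}RN)^2\le B_n\,E\operatorname{tr}N^2$. ∎

**Definition 2.1.** For a probability measure $\nu$ on $[0,\infty)$, put $\alpha_j(t)=\int t^j(\lambda+t)^{-j}d\nu$ and
$$\Delta(\nu)=\sup_{t>0}\big\{\alpha_1^2-\alpha_2\,[1-q(1-\alpha_1)^2]\big\}.$$

The functional $\Delta$ is invariant under dilations, Lipschitz for the Kolmogorov distance, and lower semicontinuous for weak convergence.

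**Corollary 2.1.** *For arbitrary populations, $\Delta(\bar\nu_n)\le o(1)$, and the Kolmogorov distance between $\bar\nu_n$ and the ESD of $\tau\widehat\Sigma$ is $o_P(1)$. Hence $\Delta\le o_P(1)$ for the ESD of any positive, possibly random, multiple of $\widehat\Sigma$.*

*Proof.* A rank-one perturbation moves an ESD by at most $1/p$ in Kolmogorov distance. In (2.2), drop $J_n$ and use $Eh^2\ge(Eh)^2$, where $Eh=E\operatorname{tr}(I-tR_{n+2})/(n+2)$. For $\bar\nu_n$ this yields, uniformly in $t$,
$$(\alpha_1-\alpha_2)^2\le\alpha_2\{1-2\alpha_1+\alpha_2-q(1-\alpha_1)^2\}+o(1),$$
which is the first claim.

By the Efron–Stein inequality, every value and left limit of the spectral distribution function of $S_n$ has variance $O(1/n)$. A grid of quantiles of $\bar\nu_n$ gives uniform convergence. Finally, $\tau\widehat\Sigma=S_n-\bar x\bar x'$. ∎

**Proposition 2.2.** *If $\Delta(\nu)\le0$ and $\int\lambda\,d\nu\le1$, then $\int f\,d\nu\ge F^q(f)$, with equality only for $\nu=F^q$.*

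*Proof.* Write $m_j=\int\lambda^{-j}d\nu$. We may assume $m_2<\infty$. Put $g(t)=\int(\lambda+t)^{-1}d\nu$ and $k=1-tg\in(0,1)$. The hypothesis reads $g^2\le-g'(1-qk^2)$. Letting $t\downarrow0$ gives $m_2\ge m_1^2/b$.

The function $\sigma=k/\{g(1-qk)\}$ satisfies
$$(\log\sigma)'=\frac{-g'(1-qk^2)-g^2}{gk(1-qk)}\ge0,\qquad \sigma(0+)=\frac1{bm_1},\qquad\sigma(\infty)=\int\lambda\,d\nu\le1.$$
Thus $m_1\ge1/b$, and
$$\int f\,d\nu=1-2m_1+m_2\ge q+(m_1-b)^2/b\ge F^q(f).$$
Equality forces $m_1=1/b$ and hence $\sigma\equiv1$. This is the equation defining $g_q$. ∎

### 2.1 The central limit theorem for independent coordinates

The next lemma is the real case of Theorem 3.1 of Jiang and Zhang (2016), which rests on Bai and Silverstein (2004) and Zheng, Bai and Yao (2015). We use it only to show sharpness.

**Lemma 2.1.** *Let $\Sigma_0=I$, and let the coordinates be i.i.d. from a fixed law with mean $0$, variance $1$ and fourth moment $3+\beta$. Then $T_n-pF^{q_n}(f)$ converges in distribution to a normal law with mean*
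$$\mu_\beta=\frac{q(1+5q-2q^2)}{b^4}+\beta\,\frac{q(1+3q-2q^2)}{b^3}.$$

## 3. The Lower Bounds

**Theorem 3.1.** *Let $q_n\to q\in(0,1)$, and let $d$ denote the Lévy distance.*

*(a) For arbitrary populations, with no moment condition and whether or not $H_0$ holds,*
$$T_n/p\ge q-o_P(1)\qquad\text{and}\qquad T_n^s/p\ge F^q(f)-o_P(1).$$

*(b) For all populations with covariance $\Sigma_0$, $\;T_n/p\ge F^q(f)-o_P(1)$.*

*(c) In case (b), let $\nu_n$ be the ESD of $\Sigma_0^{-1}\widehat\Sigma$. For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,q)>0$ such that*
$$P\big\{T_n/p\le F^q(f)+\delta,\ d(\nu_n,F^q)\ge\varepsilon\big\}\to0.$$
*The same holds for $T_n^s$ and the ESD of $\widehat\Sigma/\hat\gamma$, for arbitrary populations.*

Normal data attain these bounds: take $\Sigma=\Sigma_0/b^2$ for the first, $\Sigma=I$ for the second, and $\Sigma=\Sigma_0$ in (b).

*Proof.* Let $m_1,m_2$ be the inverse moments of the ESD of $\Sigma_0^{-1}\widehat\Sigma$, and let $g$ be its transform. On the event $\{T_n\le Cp\}$ we have $m_2\le2C+2$, $0\le m_1-g(t)\le tm_2$ and $-g'(t)\le m_2$. Corollary 2.1 then gives $m_1^2\le bm_2+O(t)+o_P(1)$ for each small $t$. So on this event
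$$T_n/p\ge q+\big(\sqrt{m_2}-\sqrt b\big)^2-o_P(1).\tag{3.1}$$
This proves the first bound.

The set $\mathcal L=\{\nu:\Delta(\nu)\le0,\ \int\lambda\,d\nu\le1\}$ is weakly compact. The ESD of $\widehat\Sigma/\hat\gamma$ has mean one, and so does $\bar\nu_n$ under $H_0$. By Corollary 2.1 and compactness, in both cases the Lévy distance from the ESD to $\mathcal L$ is $o_P(1)$. The map $\nu\mapsto\int f\,d\nu$ is lower semicontinuous, and by Proposition 2.2 its only minimizer on $\mathcal L$ is $F^q$. The remaining claims follow. ∎

The corrected test works on the scale of constants, and at that scale the minimum of the mean can still be found.

**Theorem 3.2.** *Let $q_n\to q\in(0,1)$. With the infimum taken over all populations on $\mathbb R^p$ with covariance $\Sigma_0$,*
$$\inf ET_n=pF^{q_n}(f)+\mu_{-2}+o(1),\qquad \mu_{-2}=\frac{q(-1+q+8q^2-4q^3)}{(1-q)^4}.$$

*Proof.* For the upper bound, take i.i.d. coordinates distributed as $\pm\sqrt{1-\varepsilon}+N(0,\varepsilon)$ with a fair sign. Then $\beta=-2(1-\varepsilon)^2$. The Appendix shows that the means converge in Lemma 2.1, and we let $\varepsilon\downarrow0$.

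For the lower bound, it suffices to treat a subsequence of populations along which $ET_n-pF^{q_n}(f)$ is bounded above. Take $t=0$, and let $T_n^0=\operatorname{tr}(I-\tau R)^2$ be the statistic without centring.

Let $\xi_n(\lambda)$ be the number of eigenvalues of $S_n-\bar x\bar x'$ in $[0,\lambda]$, minus that of $S_n$. By interlacing, $\xi_n\in\{0,1\}$, and
$$T_n-T_n^0=\int_0^\infty\frac{2\tau(\tau-\lambda)}{\lambda^3}\,\xi_n(\lambda)\,d\lambda\ge-1.\tag{3.2}$$
Hence $ET_n^0\le pF^{q_n}(f)+O(1)$. Corollary 2.1, Proposition 2.2 and Fatou's lemma now imply
$$B_n<\infty\ \text{ at }t=0,\qquad\bar\nu_n\to F^q\ \text{ weakly}.\tag{3.3}$$

Put $U_n=n\{E(1-h)^{-1}-(1-Eh)^{-1}\}$ and $V_n=n\operatorname{Var}h$. The Appendix derives from (3.3) that
$$\liminf J_n\ge3q^2,\qquad\liminf U_n\ge\frac{2q^2}{b^2},\qquad\liminf V_n\ge2q^2b,\tag{3.4}$$
$$\liminf E(T_n-T_n^0)\ge\frac{q(2+q)}{b^4}-\frac{2q}{b^2}.\tag{3.5}$$

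Let $c=p/n$. We have $Eh=p/(n+2)$ and, as in Mourtada (2022), $E(1-h)^{-1}=1+A_{n+1}/n$. Therefore
$$A_{n+1}=\frac{np}{n+2-p}+U_n\ge A_*:=\frac p{1-c}-\frac{2q}b-o(1).$$
The braces in (2.2) are at most
$$(n+1)Eh\,(1-Eh)-V_n-2J_n\le D_*:=p(1-c)-q(1+5q-2q^2)+o(1).$$
Thus $B_n\ge A_{n+1}^2/D_*$. Also, $a_u\le b/2+a_u^2/(2b)$ gives
$$A_n-A_{n+1}=E[a_uu'R^2u]\le\frac{bB_n}{2n}+\frac{A_{n+1}}{2bn}.$$
Combining these estimates,
$$ET_n^0=p-2\tau A_n+\tau^2B_n\ge p-\Big(2\tau+\frac1{bn}\Big)A_{n+1}+\Big(\tau^2-\frac bn\Big)\frac{A_{n+1}^2}{D_*}.$$
For large $n$ the right side increases in $A_{n+1}$ on $[A_*,\infty)$, because $A_*/D_*\to b^{-2}>1$. Substituting $A_*$ and expanding,
$$ET_n^0\ge pF^c(f)+\frac{6q}b-\frac{2q}{b^2}-\frac{2q}{b^3}+\frac{q(-3+9q-2q^2)}{b^4}-o(1).$$
Add (3.5), and use $pF^c(f)=pF^{q_n}(f)-q^2(3b^{-4}-2b^{-2})+o(1)$. The constants sum to $\mu_{-2}$. ∎

Under an alternative, a population can lower the statistic by devoting more of its observations to directions of small variance. The next theorem measures this effect exactly for the quadratic part of $T_n$.

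**Theorem 3.3.** *Let $q_n\to q\in(0,1)$, and suppose that the eigenvalues $\omega_1,\dots,\omega_p$ of $\Sigma_0\Sigma^{-1}$ lie in a fixed interval $[1/L,L]$. Define*
$$M_n=\min\Big\{\frac1p\sum_{i=1}^p\frac{\omega_i^2}{(1-r_i)^3}:\ 0<r_i<1,\ \sum_{i=1}^p\frac1{r_i}=n\Big\}.$$
*For all populations with covariance $\Sigma$,*
$$\frac1p\operatorname{tr}\big[(\Sigma_0\widehat\Sigma^{-1})^2\big]\ge M_n-o_P(1),\tag{3.6}$$
$$T_n/p\ge q+\big(\sqrt{M_n}-\sqrt b\big)_+^2-o_P(1).\tag{3.7}$$
*For every such sequence $\Sigma$, there are populations for which the left side of (3.6) equals $M_n+o_P(1)$.*

*Proof.* The minimizer is interior. By Lagrange's condition, $\omega_ir_i/(1-r_i)^2=\kappa$ for a number $\kappa$ that does not depend on $i$. Some $r_i$ is at most $p/n$ and some is at least $p/n$. So $\kappa$ is bounded away from $0$ and $\infty$, and all $r_i$ are bounded away from $0$ and $1$.

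Here we standardize the data by $\Sigma^{-1/2}$, so that $\Sigma_0$ becomes $\Omega=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. The Appendix proves that, for each $t\in(0,1)$,
$$E\operatorname{tr}(\Omega R)^2\ge p\,\{M_n-Ct-o(1)\},\tag{3.8}$$
with $C$ independent of $t$. Replacing one observation changes $\operatorname{tr}(\Omega R)^2$ by $O(t^{-2})$, so for fixed $t$ its variance is $O(n)$. Since $\tau\widehat\Sigma\preceq S_n+tI$, letting $t\downarrow0$ gives (3.6). Then (3.1) gives (3.7).

For sharpness we use a block population of the kind in Adamczak (2011). Split the ordered $\omega_i$ into $G$ consecutive groups of sizes $p_j=p/G+O(1)$, with corresponding eigenprojections $\Pi_j$ of $\Omega$. With probability $\pi_j=n^{-1}\sum_{i\in\text{group }j}1/r_i$, draw the observation from $N(0,\Pi_j/\pi_j)$. This population has covariance $I$.

The total scatter matrix dominates the within-group scatter matrix. The latter is block diagonal with Wishart blocks, whose aspect ratios are $\bar r_j+o_P(1)$, where $\bar r_j$ is the harmonic mean of the $r_i$ in group $j$. By the Marčenko–Pastur law and convergence of the smallest eigenvalue (Bai and Yin, 1993),
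$$\operatorname{tr}(\Omega\widehat\Sigma^{-1})^2\le\sum_jp_j(1-\bar r_j)^{-3}\max_{i\in\text{group }j}\omega_i^2+o_P(p).$$
Both $\omega_i$ and $r_i$ are monotone in $i$, so the sum is at most $p(M_n+C/G)$. Let $G\to\infty$ slowly. ∎

**Corollary 3.1.** *Consider a test that rejects whenever $T_n>pF^{q_n}(f)+O(1)$, such as the corrected Wald test with a fixed $\beta$. Under the conditions of Theorem 3.3, suppose that*
$$\operatorname{tr}(\Sigma_0^{-1}\Sigma)\le p,\qquad\liminf p^{-1}\operatorname{tr}\big[(\Sigma_0^{-1}\Sigma-I)^2\big]>0.$$
*Then the power tends to one, uniformly over all populations with covariance $\Sigma$. This covers $\Sigma_0=I$ and tridiagonal $\Sigma$ with unit diagonal and a fixed off-diagonal entry in $(0,1/2)$.*

*Proof.* The average of the $r_i$ is at least $p/n$. Hölder's inequality therefore gives
$$M_n\ge(1-p/n)^{-3}\Big(\frac1p\sum_i\omega_i^{1/2}\Big)^4.$$
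On $[1/L,L]$ we have $x^{-1/2}\ge1-(x-1)/2+c_L(x-1)^2$ with $c_L>0$. Taking $x=1/\omega_i$ shows that $\liminf M_n>b^{-3}$. So the bound (3.7) exceeds $F^q(f)$ by a fixed amount. ∎

## 4. Numerical Illustration

The numbers below are evaluations of the limiting formulas, not simulations. Table 1 compares the smallest possible null mean with the values of $\mu_\beta$ for the two populations simulated by Jiang and Zhang (2016).

**Table 1.** The centring $pF^q(f)+\mu$.

| $q$ | $F^q(f)$ | smallest possible $\mu$ | normal ($\beta=0$) | Gamma, shape 4 ($\beta=1.5$) |
|---|---|---|---|---|
| 1/4 | 0.704 | −0.247 | 1.679 | 3.123 |
| 1/2 | 5 | 8 | 24 | 36 |
| 3/4 | 57 | 492 | 696 | 849 |

For an alternative, take $q=4/9$, with half of the $\omega_i$ equal to $2$ and half equal to $1/4$. The optimal $r_i$ are $1/3$ and $2/3$.

(i) The smallest possible limit of the quadratic part (3.6) is $7.59$. For normal data, the inverse Wishart moments (von Rosen, 1988) give $9.86$. So normal data are not extremal here, even to leading order.

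(ii) The limit of $T_n/p$ is $6.81$ for normal data and $4.84$ for the block population. The lower bound (3.7) is $4.49$, and the null centring is $3.23$.

## 5. Conclusion

For real i.i.d. observations with $p/n\to q\in(0,1)$, both centring constants of the corrected Wald test keep a meaning when the coordinates are arbitrarily dependent: with $\beta=-2$ they give the smallest possible null mean. By Theorem 3.1(c), any persistent departure of the null spectrum from the Marčenko–Pastur law raises $T_n$ by order $p$ and drives the size of the test to one. The level of the test therefore needs assumptions on the population. Its power against the alternatives of Corollary 3.1 needs none.

Three questions are not settled here. We do not know whether the asymptotic variance is also extremal at $\beta=-2$. For general $\Sigma$ we have shown sharpness of (3.6), but not of (3.7). Finally, we do not know whether $F^q$ minimizes inverse moments of order greater than two.

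## Appendix A. Proofs

In the first four items the population has mean zero and covariance $I$, and (3.3) holds. Write $b_t=b+qtg_q(t)=(1+qg_q(t))^{-1}$.

**• Quadratic forms.**

This step follows Yaskov (2016). Let $m\in\{n-1,n\}$, $t>0$ and $Q=u'R_mu$. Then $EQ\to Q_0:=qg_q(t)$, and by exchangeability
$$E(1+Q)^{-1}=1-\frac{E\operatorname{tr}(I-tR_{m+1})}{m+1}\to b_t=\frac1{1+Q_0}.$$
Consequently
$$E\frac{(Q-Q_0)^2}{(1+Q)(1+Q_0)^2}=E\frac1{1+Q}-\frac1{1+Q_0}+\frac{EQ-Q_0}{(1+Q_0)^2}\to0.$$
So $Q\to Q_0$ in probability, and in $L^1$ because the means converge.

The functions $(\lambda+t)^{-1}$ span a dense subspace of the continuous functions on the support of $F^q$. Moreover, $E|u'\varphi(S_m)u|\le n^{-1}E\operatorname{tr}|\varphi|(S_m)$. Hence, for bounded Borel $\varphi$ that is continuous near this support,
$$u'\varphi(S_m)u\to q\int\varphi\,dF^q\quad\text{in }L^1.\tag{A.1}$$
In particular $|u|^2\to q$ in $L^1$.

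At $t=0$ we have $Ea_u=1-p/(n+1)\to b$. Since $a_u$ increases with $t$ and $b_t\to b$ as $t\downarrow0$, it follows that $a_u\to b$ in $L^1$ at $t=0$.

In the next two items $t=0$ unless displayed. Let $R^\circ=\varphi(S_n)$ with $\varphi(\lambda)=\lambda^{-1}1\{\lambda\ge(1-\sqrt q)^2/2\}$. This matrix has bounded norm and expected corank $o(n)$. Suppose that $\Pi$ is an orthogonal projection independent of $u$, with expected corank $o(n)$ and range inside that of $R^\circ$. Then $E|(I-\Pi)R^\circ u|^2\to0$, so by (A.1)
$$\Pi R=\Pi R^\circ,\qquad|\Pi Ru|^2\to q/b^3\ \text{ in }L^1.\tag{A.2}$$

**• A fourth-moment bound, and $J_n$ in (3.4).**

Let a tilde refer to a second sample of size $n$ that shares $v_1,\dots,v_k$ with the first and is otherwise independent, where $k/n\to s\in[0,1]$. Let $\chi(\cdot)\in[0,1]$ be a function, possibly depending on both samples, with $E\chi(u)\to1$. We claim that
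$$\liminf n^2E\big[\chi(u)\chi(w)(u'Rw)^2(u'\tilde Rw)^2\big]\ge\frac{q^2}{b^6}+\frac{2q^2}{b^4(1-qs)^2}.\tag{A.3}$$

We first compute the overlap of the two inverses. For $t>0$,
$$\operatorname{tr}\tilde R(t)=t\operatorname{tr}R(t)\tilde R(t)+\sum_{i\le n}v_i'R(t)\tilde R(t)v_i.$$
Removing $v_i$ from the resolvents produces two Sherman–Morrison factors if $i\le k$, and one otherwise. Each factor tends to $b_t$ in probability, and $|v_i|^2$ is uniformly integrable. Therefore
$$n^{-1}E\operatorname{tr}R(t)\tilde R(t)\to\frac{qg_q(t)}{t+sb_t^2+(1-s)b_t}.$$
As $\limsup n^{-1}E\|R(t)-R^\circ\|_F^2=O(t^2)$, we obtain
$$n^{-1}E\operatorname{tr}R^\circ\tilde R^\circ\to\frac q{b^2(1-qs)}.\tag{A.4}$$

Next we adapt the positivity argument behind the bounds of Welch (1974) and Sidel'nikov (1974). Since $|u|^2\to q<1$, we may assume that $\chi$ vanishes outside the unit ball. Let $\Pi$ project onto the intersection of the ranges of $R^\circ$ and $\tilde R^\circ$. Given the samples, let $z_1,z_2$ be independent $N(0,\Pi/n)$ vectors.

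The kernel $\mathcal K(u,w)=n^2(u'Rw)^2(u'\tilde Rw)^2$ is positive semidefinite. Hence
$$E[\chi(u)\chi(w)\mathcal K(u,w)]\ge2E[\chi(u)\Psi(u)]-E\Psi(z_2),$$
where, by Wick's formula,
$$\Psi(v)=E_{z_1}\mathcal K(v,z_1)=|\Pi Rv|^2|\Pi\tilde Rv|^2+2(v'R\Pi\tilde Rv)^2.$$
Put $\Phi=n^{-1}\operatorname{tr}R^\circ\tilde R^\circ$, which is bounded. The Gaussian quadratic forms in $\Psi(z_2)$ have conditional variance $O(1/n)$, so
$$E\Psi(z_2)=q^2/b^6+2E\Phi^2+o(1).$$
By (A.2), $u'R\Pi\tilde Ru$ is uniformly integrable. Thus $E_u[\chi(u)\,u'R\Pi\tilde Ru]=\Phi+o_P(1)$. Apply Fatou's lemma to the first term of $\Psi(u)$ and conditional Cauchy–Schwarz to the second. This gives
$$E[\chi(u)\Psi(u)]\ge q^2/b^6+2E\Phi^2-o(1).$$
Since $E\Phi^2\ge(E\Phi)^2$, (A.4) yields (A.3).

Taking $k=n$ and $\chi(v)=\min(1,a_v/b)^3$ proves $\liminf J_n\ge3q^2$.

**• $U_n$ and $V_n$ in (3.4).**

Consider the Doob martingale of $1-h$ that first reveals $u$ and then the other $n+1$ vectors, one at a time. Fix the step at which $k$ of these are already known, with $k/n\to s$. By symmetry, call the known vectors $v_1,\dots,v_k$ and the new one $w$. Let $E^\circ$ integrate over $v_{k+1},\dots,v_n$, and put
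$$y=E^\circ a_u,\qquad\delta=E^\circ(1-h)-y,\qquad\bar\delta=E_w\delta,\qquad\theta=E^\circ[a_u\rho^2].$$
At this step the martingale moves from $y+\bar\delta$ to $y+\delta$.

By (2.1), $\delta\ge\theta\ge0$. Cauchy–Schwarz gives $y^2\le(y+\delta)(y-\theta)$, so $\theta\le y\delta/(y+\delta)$ and $\theta^2\le y\delta^2/(y+\delta)$. With $D=(E_w\theta^2-\bar\delta^2)_+$ it follows that
$$E_w(y+\delta)^2-(y+\bar\delta)^2\ge D,$$
$$E_w\frac1{y+\delta}-\frac1{y+\bar\delta}=E_w\frac{\delta^2}{y^2(y+\delta)}-\frac{\bar\delta^2}{y^2(y+\bar\delta)}\ge\frac D{y^3}.\tag{A.5}$$
The positive part is allowed because both left sides are nonnegative by Jensen's inequality.

We know that $y\to b$ in $L^1$, and we now show that $n\bar\delta\to q$ in $L^1$. Let $K=nE_w[a_www']$. Then $n\bar\delta\ge E^\circ[a_u^2\,u'RKRu]$. The expected trace norm of $K-bI$ is at most $nE[|a_w-b||w|^2]=o(n)$. So for each $\varepsilon\in(0,b)$ there is a projection $\Pi$ as in (A.2) with $K\succeq(b-\varepsilon)\Pi$. It follows that $E(q-a_u^2u'RKRu)_+\to0$, and hence $E(q-n\bar\delta)_+\to0$. On the other hand,
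$$nE\bar\delta=n\Big(\frac p{n+1}-\frac p{n+2}\Big)\to q.$$
This proves the convergence.

Choose $\varepsilon_n\to0$ so slowly that $\Gamma(u)=1\{y\le b+\varepsilon_n,\ n\bar\delta\le q+\varepsilon_n\}$ has expectation tending to one. Write $\theta^2$ as an integral over two independent copies of $v_{k+1},\dots,v_n$. The integrand is
$$a_u^2\tilde a_u^2a_w\tilde a_w(u'Rw)^2(u'\tilde Rw)^2.$$
Apply (A.3) with $\chi(v)=\Gamma(v)\min(1,a_v/b)^2\min(1,\tilde a_v/b)^2$. We find
$$\liminf n^2E[\Gamma D]\ge\liminf n^2E[\Gamma\theta^2]-q^2\ge\frac{2q^2b^2}{(1-qs)^2}.$$
Sum the two inequalities (A.5) over $k$, and use Fatou's lemma with $\int_0^1(1-qs)^{-2}ds=1/b$. This gives $\liminf V_n\ge2q^2b$ and $\liminf U_n\ge2q^2/b^2$.

**• The effect of centring, (3.5).**

Fix $t>0$. Subscripts in parentheses mark deleted observations, with all divisors kept equal to $n$. Put $\eta_j=x_j'R_{(j)}\bar x_{(j)}$ and $a_j=(1+v_j'R_{(j)}v_j)^{-1}$. Then
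$$\bar x'R\bar x=\frac1n\sum_{j}(1-a_j+a_j\eta_j),\qquad E\eta_j^2\le t^{-2}.$$
Let $r=R_{(12)}\bar x_{(12)}$. We have
$$R_{(1)}\bar x_{(1)}-r=n^{-1/2}(1-x_2'r)R_{(1)}v_2,\qquad|R_{(1)}v_2|^2\le1/t.$$
Thus $E(\eta_1-x_1'r)^2=O(1/n)$. Also $E[(x_1'r)\eta_2]=0$, because $Ex_2=0$. Hence $E\eta_1\eta_2\to0$, and $n^{-1}\sum_j\eta_j\to0$ in $L^2$. Since $a_j\to b_t$, we get $\bar x'R\bar x\to1-b_t$ in probability.

By the matrix determinant lemma,
$$0\le\int_0^\infty\frac{\xi_n(\lambda)}{\lambda+t}\,d\lambda=-\log(1-\bar x'R\bar x)\le\log(1+|\bar x|^2/t),$$
and the last expression is uniformly integrable. Let $\xi$ be any weak-* limit point of $E\xi_n$ in $L^\infty$. Since $\int E\xi_n=E|\bar x|^2\le1$, the tails are negligible and
$$\int_0^\infty\frac{\xi(\lambda)}{\lambda+t}\,d\lambda=-\log b_t=-\log b-\frac{qt}{b^2}+\frac{q(2+q)}{2b^4}t^2+O(t^3).$$
Differentiate and let $t\downarrow0$. This gives $\int\lambda^{-2}\xi=q/b^2$ and $2\int\lambda^{-3}\xi=q(2+q)/b^4$. The weight in (3.2) is nonnegative near zero, and it converges to $2\lambda^{-3}-2\lambda^{-2}$ in $L^1[\varepsilon,\infty)$ for every $\varepsilon>0$. This proves (3.5).

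**• Convergence of the means in Theorem 3.2.**

Let the coordinates be i.i.d. $\pm\sqrt{1-\varepsilon}+N(0,\varepsilon)$, with $\varepsilon$ fixed. Write $(n-1)\widehat\Sigma=XOO'X'$, where $X$ is the data matrix and the columns of $O$ form an orthonormal basis of $\mathbf 1^\perp$. Given the signs, $XO$ is a shifted Gaussian matrix. A $(\delta/K)$-net of the unit sphere and the sub-Gaussian bound on $\|X\|$ give, for large $K$ and small $\delta$,
$$P\{\lambda_{\min}(\widehat\Sigma)\le\delta^2\}\le(3K/\delta)^p(C\delta)^{n-1}+e^{-c_1K^2n}.$$
With $K=\log(1/\delta)$, this is at most $\delta^{c_2n}$ for all $\delta\le\delta_0$ and large $n$. So replacing $f$ by $f_0(\lambda)=f(\max(\lambda,\delta_0^2))$ changes $T_n$ by $o(1)$ in $L^1$.

The function $x\mapsto f_0(x^2)$ is Lipschitz. By the Hoffman–Wielandt inequality, $\operatorname{tr}f_0(\widehat\Sigma)$ is an $O(1)$-Lipschitz function of $X$ in Frobenius norm. The coordinate density is within constant factors of a strongly log-concave density, so it satisfies a Poincaré inequality. Thus $\operatorname{tr}f_0(\widehat\Sigma)$ has bounded variance. Together with Lemma 2.1, this gives $ET_n-pF^{q_n}(f)\to\mu_\beta$.

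**• The weighted inequality (3.8).**

Here the population has mean zero and covariance $I$, and $t>0$. We may assume $E\operatorname{tr}(\Omega R)^2\le pM_n$. Then $A_m,B_m\le Cp$ for $m\ge n$, with $C$ independent of $t$. Write $\gtrsim$ and $\lesssim$ for inequalities up to $O(tp)+o(p)$.

In an eigenbasis of $\Omega$, define the bounded matrices
$$Y=\operatorname{diag}\big(\omega_i/(1-r_i)^2\big),\qquad Z=\operatorname{diag}\big(\omega_i/(1-r_i)\big).$$
By their definition and Lagrange's condition,
$$Y\Omega=Z^2,\quad Y=Z+\kappa I,\quad\operatorname{tr}Y=\kappa n,\quad\operatorname{tr}Z=\kappa(n-p),\quad\operatorname{tr}YZ=pM_n.\tag{A.6}$$

Let $\partial_v$ denote differentiation in $v$ in the direction $Yv/2$. Put
$$P_v=\partial_v(vv')=\tfrac12(Yvv'+vv'Y),\qquad N_v=\partial_v\big(a_vR^{1/2}vv'R^{1/2}\big).$$
Differentiating $R_{n+1}=R-a_uRuu'R$ gives $R^{1/2}N_uR^{1/2}=R_{n+1}P_uR_{n+1}$. Next, $\operatorname{tr}N_uN_w=\partial_u\partial_w\rho^2$, and
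$$\det(S_{n+2}+tI)=\det(S_n+tI)\,\frac{1-\rho^2}{a_ua_w}.$$
Applying $\partial_u\partial_w$ to the logarithm yields
$$\operatorname{tr}(R_{n+2}P_uR_{n+2}P_w)-\operatorname{tr}N_uN_w=\partial_u\partial_w\sum_{j\ge2}\rho^{2j}/j.$$

The series is a positive semidefinite kernel in $(u,w)$. So is its mixed derivative, being a limit of second differences. The left side is bounded by $C_t|u||w|$, so its expectation exists and is nonnegative. Expanding $E\operatorname{tr}(R^{1/2}\Omega R^{1/2}-nE_uN_u)^2\ge0$ now gives
$$E\operatorname{tr}(\Omega R)^2\ge2I_1-I_2,\tag{A.7}$$
where
$$I_1=nE\operatorname{tr}(\Omega R_{n+1}P_uR_{n+1}),\qquad I_2=n^2E\operatorname{tr}(R_{n+2}P_uR_{n+2}P_w).$$

Abbreviate $S=S_{n+2}$ and $H=R_{n+2}$, and set
$$\mathcal C=E\operatorname{tr}(YHYH^{-1})-\operatorname{tr}Y^2.$$
We have $\mathcal C\ge0$, because $\|X\|_F^2\ge\operatorname{tr}X^2$ for $X=H^{1/2}YH^{-1/2}$. Moreover, $\mathcal C$ is unchanged when $Y$ is replaced by $Y-\kappa I=Z$.

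For $I_2$, note that $\sum_jP_{v_j}=(YS+SY)/2$. Exchangeability gives
$$\frac{(n+1)(n+2)}{n^2}I_2=\tfrac12E\operatorname{tr}(YSH)^2+\tfrac12E\operatorname{tr}(YHYSHS)-E\sum_j\operatorname{tr}(HP_{v_j})^2.$$
Here $0\preceq SH\preceq I$, $SHS\preceq H^{-1}$ and $\operatorname{tr}(HP_v)^2\ge(v'HYv)^2$. Also $E\sum_jv_j'HYv_j=\operatorname{tr}Y-O(tp)$. By Cauchy–Schwarz and (A.6),
$$I_2\lesssim\operatorname{tr}Y^2+\tfrac12\mathcal C-\kappa^2n.$$

For $I_1$, exchangeability gives
$$I_1=\frac n{n+1}E\operatorname{tr}\{\Omega R_{n+1}Y(I-tR_{n+1})\}\gtrsim E\operatorname{tr}(Z^2R_{n+1})=nE\,w'ZR_{n+1}Zw.$$
Insert $R_{n+1}=H+Hww'H/(1-w'Hw)$. The last expression becomes
$$\frac n{n+2}\,E\Big\{\operatorname{tr}(ZHZS)+\sum_j\frac{(v_j'HZv_j)^2}{1-v_j'Hv_j}\Big\}.$$
We have $E\sum_jv_j'HZv_j=\operatorname{tr}Z-O(tp)$ and $E\sum_j(1-v_j'Hv_j)=n+2-p+O(tp)$. Cauchy–Schwarz and $n/(n+2)\ge1/2$ therefore give
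$$I_1\gtrsim\operatorname{tr}Z^2+\tfrac12\mathcal C+\kappa^2(n-p).$$

Substitute both estimates in (A.7) and drop the remaining term $\mathcal C/2\ge0$. By (A.6),
$$E\operatorname{tr}(\Omega R)^2\gtrsim2\operatorname{tr}Z^2+2\kappa^2(n-p)-\operatorname{tr}Y^2+\kappa^2n=\operatorname{tr}Z^2+\kappa\operatorname{tr}Z=pM_n.\qquad∎$$
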